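# On Forging Low-pass Graph Signals under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—When most nodes of a graph are hidden, the stop band of a sharp graph filter can create a spectral pattern of its own. This paper determines when that pattern can pass for a low-pass one. We consider a dense stochastic block model with $N$ nodes, of which $n\in[N^{\epsilon},N^{1-\epsilon}]$ are observed at random. The filters are $\eta$-sharp with pass-band gains of order one, and may depend on the graph and the observed set. We prove that the spectral-norm distance between low-pass and non-low-pass observed covariances is $(n/N-2\eta^2/\pi)_++o(n/N)$. For Gaussian signals with noise variance $O(n/N)$, a detector that knows the graph needs only $O(\log N)$ samples above the threshold $n=(2/\pi)\eta^2N$. Below it, every detector needs polynomially many samples if $n\le N^{1/2-\epsilon}$, and no number suffices if $n\le N^{1/250}$. We also find the exact thresholds below which a non-low-pass filter passes the $K$-means test with the true communities, and a low-pass filter passes it with prescribed random communities.

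**Index Terms**—graph signal processing, low-pass graph filter, partial observations, spectral leakage.

## I. INTRODUCTION

Many tools of graph signal processing assume that the data come from a low-pass graph filter. Zhang, He and Wai [2] proposed to test this assumption on modular graphs by checking whether the principal eigenvectors of the covariance have a small $K$-means score. Nguyen and Wai [1] carried the test over to partial observations, and used it as a certificate before community detection [3].

The two settings differ in a basic way. If all nodes are observed, the covariance has the same eigenvectors as the graph, so a filter can only reorder them. If nodes are hidden, the restricted eigenvectors are no longer orthogonal, and the many weak components in the stop band can add up to a new pattern. This raises a question: *Can the stop band of a sharp filter forge the low-pass pattern, and how many nodes must be observed to prevent it?*

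To our knowledge this has not been studied. The analyses in [1], [3], [4] treat the stop band as an error term and give sufficient conditions only. For a known graph, Chepuri and Leus [5] recover the whole power spectrum under a rank condition that requires $n^2\ge N$. Correlation-based support recovery [6] treats exactly sparse spectra. Our contributions, for dense block models and randomly observed nodes, are:

- We compute the margin between the low-pass and non-low-pass hypotheses. It closes at $n=(2/\pi)\eta^2N$. For $n\le N^{1/2-\epsilon}$, the sample complexity with a known graph jumps there from at most logarithmic to at least polynomial.
- We construct filters that deceive the $K$-means certificate, and show that they work up to the optimal threshold for the prescribed partition.

The construction borrows from spectral initialization in phase retrieval, which has been analyzed for Gaussian [7] and Haar [8] designs, and through linearized iterations for subsampled Hadamard designs [9]. Here the design consists of eigenvectors of the normalized Laplacian. We prove the delocalization estimates that this requires; related estimates are known for adjacency matrices [10] and combinatorial Laplacians [11].

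Section II states the problem. Section III gives the construction and the main theorem, and Section IV applies them to the certificate.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[K]=\{1,\dots,K\}$. "W.h.p." means with probability tending to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$.

## II. PROBLEM STATEMENT

Let $G$ have adjacency matrix $A$ and degree matrix $D$. Fix an orthonormal eigenbasis $V=[v_1,\dots,v_N]$ of $L_{\rm norm}=I-D^{-1/2}AD^{-1/2}$, in ascending order of frequency. A filter is $\mathcal H=V\operatorname{diag}(h)V^\top$ with $h\in\mathbb R^N$; ties among the $h_l$ are allowed. When the frequencies are distinct, as the assumptions of [1] require, every such filter is a polynomial in $L_{\rm norm}$.

We receive $M$ independent copies of $y_o=E_o(\mathcal Hx+w)$. Here $E_o$ selects $n$ nodes, and $x,w$ are independent and centered, with covariances $I$ and $\sigma^2I$. With $g_l=E_ov_l$, the covariance of $y_o$ is $\overline C_o(h)+\sigma^2I$, where

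$$\overline C_o(h)=\sum_{l=1}^Nh_l^2\,g_lg_l^\top,\qquad\sum_{l=1}^Ng_lg_l^\top=I.\tag{1}$$

Up to scale, the following is the filter class of [1].

**Definition 1.** Let $0<\eta<1\le\gamma$. A filter is $\eta$-sharp and $\gamma$-flat with *pass band* $\mathcal B$, $|\mathcal B|=K$, if $1\le h_l^2\le\gamma$ for $l\in\mathcal B$ and $h_l^2\le\eta^2$ otherwise. It is low-pass ($h\in\mathcal F_0$) if $\mathcal B=[K]$, and non-low-pass ($h\in\mathcal F_1$) otherwise.

Let $\widehat Q_K$ hold the top $K$ eigenvectors of the sample covariance $\widehat C_o$. The detector of [1] declares "low-pass" when

$$\mathbb K^*(\widehat Q_K)=\min_\Pi\|(I-\Pi)\widehat Q_K\|_F^2<\delta.\tag{2}$$

Here $\Pi$ ranges over the projectors onto vectors that are constant on the classes of a partition of the observed nodes into $K$ classes.

**Problem 1.** For which $n$ can a filter in $\mathcal F_1$ imitate one in $\mathcal F_0$ on the observed nodes? For which $n$ can a filter with a given pass band make (2) certify a prescribed partition?

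This is a worst-case question: the filter may depend on $G$ and on the observed set.

## III. FORGING WITH PARTIAL OBSERVATIONS

Put $\alpha=n/N$ and $u_l=g_l/\sqrt\alpha$. Any few of the $u_l$ are nearly orthonormal, so a pass-band frequency contributes a spike of order $\alpha$ to (1). The stop band contributes a matrix of norm up to $\eta^2$. Algorithm 1 uses it to strengthen some directions $\Phi_+$ and weaken others $\Phi_-$.

> **Algorithm 1** Stop-band Design
>
> 1. **Input:** pass band $\mathcal B$, matrices $\Phi_+,\Phi_-\in\mathbb R^{n\times j}$, level $t\le\eta^2$.
> 2. Form $\Lambda=\Phi_+\Phi_+^\top-\Phi_-\Phi_-^\top$.
> 3. **Output:** $h_l=1$ for $l\in\mathcal B$, and $h_l^2=t\,\mathbf 1\{g_l^\top\Lambda g_l>0\}$ otherwise.

A detector that knows the graph can respond with the periodogram $\widehat P_l=g_l^\top\widehat C_og_l/\|g_l\|^2$. These two strategies turn out to meet at the same threshold.

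### A. Performance Analysis and Theoretical Insights

We fix $K\ge2$, $\gamma$ and $\epsilon>0$, and let $n,\eta,\sigma$ vary with $N$.

**H1.** $G\sim\mathrm{SBM}(N,K,r,p)$ has $K$ equal blocks, with edge probability $p+r$ within blocks and $r$ between them. The numbers $p\ge r>0$ are fixed, and $p+r<1$.

**H2.** The observed set is uniformly random and independent of $G$. Moreover, $N^\epsilon\le n\le N^{1-\epsilon}$ and $n/(\eta^2N)\to\kappa\in[0,\infty]$.

**H3.** The vectors $x,w$ are Gaussian, and $\sigma^2=O(n/N)$.

**Theorem 1.** *Under H1–H3, the following hold w.h.p. over the graph and the observed set.*

*(a) The margin between the hypotheses is*

$$\min_{h\in\mathcal F_0,\ h'\in\mathcal F_1}\|\overline C_o(h)-\overline C_o(h')\|=\Big(\frac nN-\frac2\pi\eta^2\Big)_++o\Big(\frac nN\Big).\tag{3}$$

*(b) Let $\kappa>2/\pi$ and $M\ge C\log N$. For every $h\in\mathcal F_0\cup\mathcal F_1$, the $K$ largest values of $\widehat P_l$ identify the pass band with probability at least $1-1/N$.*

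*(c) Let $\kappa<2/\pi$ and $n\le N^{1/2-\epsilon}$. There are $h\in\mathcal F_0$ and $h'\in\mathcal F_1$ on which the two error probabilities of any detector using $M\le N^c$ samples sum to at least $1-o(1)$. This holds even if the detector knows $G$ and $E_o$.*

*(d) If also $n\le N^{1/250}$, these filters can be chosen with $\overline C_o(h)=\overline C_o(h')$.*

Thus, when $N^\epsilon\le\eta^2N\le N^{1/250}$, the number of random nodes at which the low-pass property becomes identifiable is $(2/\pi+o(1))\eta^2N$, and the plain periodogram attains it. The exponent $1/250$ is not optimized. Some upper restriction on $n$ is to be expected, since order $\sqrt N$ nodes can determine the entire spectrum [5]. For $\eta^2\ll N^{-1/2}$, part (b) needs far fewer nodes than that.

## IV. APPLICATION: DECEIVING THE $K$-MEANS CERTIFICATE

We consider two forgeries. Each has a pass band $\mathcal B$, a target partition of the observed nodes, and a dimension $j$.

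- **False certificate.** The pass band misses $j\ge1$ of the $K$ lowest frequencies. The target is the true partition.
- **False communities.** The pass band is $[K]$ and $j=K-1$. The target is given by uniform labels $\omega_a\in[K]$, independent of each other and of everything else.

Let $\Pi_\star$ be the projector of the target partition, and set

$$\kappa_j=\frac{\Gamma(\frac{j+1}2)}{\sqrt\pi\,\Gamma(\frac j2+1)},\qquad\text{so that}\quad\kappa_1=\frac2\pi,\quad\kappa_2=\frac12,\quad\kappa_3=\frac4{3\pi}.$$

**Theorem 2.** *Assume H1–H3 and $M/n\to\infty$. For either forgery, w.h.p. over the graph, the observed set and the labels:*

*(a) If $\kappa<\kappa_j$, Algorithm 1 gives a filter with pass band $\mathcal B$ for which $\|\widehat Q_K\widehat Q_K^\top-\Pi_\star\|\to0$ and $\mathbb K^*(\widehat Q_K)\to0$ in probability.*

*(b) If $\kappa>\kappa_j$, then for every filter in Definition 1 with pass band $\mathcal B$, we have $\|\widehat Q_K\widehat Q_K^\top-\Pi_\star\|\ge c$ with probability tending to one.*

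Hence for $\kappa<2/\pi$, no fixed $\delta>0$ makes (2) valid over the whole filter class. For $\kappa<\kappa_{K-1}$, even a correct certificate does not protect community detection: the filter is low-pass and the score vanishes, yet the clusters are independent of the graph.

Theorem 2 also shows that the subspace error of order $\gamma\eta$ stated in [1, Lemma 2] cannot hold uniformly in $n/N$ over this class. For $0<\kappa<2/\pi$ and $\sigma=0$, we have $\eta\to0$, while the principal subspace loses a whole pass-band direction.

**Conclusions.** On dense block models, the stop band can imitate a low-pass covariance in spectral norm up to the threshold $n=(2/\pi)\eta^2N$ and no further. The forging filters are tuned to the graph and the observed set, and their order may be as large as $N-1$. The lower bounds apply to blind detectors, but the matching detector uses the graph, and Theorem 2(b) concerns prescribed partitions. The best constant for blind detection and the case of sparse graphs remain open.

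## APPENDIX: PROOFS OF THEOREMS 1 AND 2

**Additional Notations.** Let $J$ be the all-ones matrix, and let $S_{al}=v_l(a)^2$, a doubly stochastic matrix. An event has *overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-C})$ for every $C$. We write $X\prec b$, or $X=O_\prec(b)$, if $\|X\|\le N^{\epsilon'}b$ w.o.p. for every $\epsilon'>0$, uniformly in all indices. For polynomially bounded variables this amounts to a bound on all moments, so it is preserved by averaging. Symbols introduced in the proof of a lemma are local to it, unless stated otherwise.

Let $\chi_1,\dots,\chi_{K-1}$ be orthonormal mean-zero functions for the uniform law on $[K]$. The *label vectors* have entries $\chi_i(\omega_a)/\sqrt n$ at the observed nodes $a$. A *pattern matrix* has as columns the $u_l$ for $l$ in a set $\mathcal I$ of bounded size, possibly together with the label vectors.

Except in the proof of Lemma 1, we condition on a graph satisfying that lemma.

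### Two basic estimates

Let $[\Phi_+,\Phi_-]$ be a pattern matrix with $j$ columns in each part. By Lemma 2, every pattern matrix has orthonormal columns up to $o(1)$.

Let $\xi=(\xi_+,\xi_-)$ be standard Gaussian in $\mathbb R^{2j}$, and let $f(\xi)=\mathbf 1\{\|\xi_+\|>\|\xi_-\|\}$. Since $\|\xi_+\|^2-\|\xi_-\|^2$ has the law of $2\xi_+^\top\xi_-$,

$$\mathbb E(\|\xi_+\|^2-\|\xi_-\|^2)_+=\sqrt{2/\pi}\;\mathbb E\|\xi_+\|=j\kappa_j.$$

By symmetry, $\mathbb Ef=\frac12$ and $\mathbb E[f(\xi)(\xi\xi^\top-I)]=\frac{\kappa_j}2\operatorname{diag}(I,-I)$. Lemma 2 and a union bound now give, w.h.p. for all these pattern matrices at once,

$$B_\Lambda:=\sum_l\mathbf 1\{g_l^\top\Lambda g_l>0\}\,g_lg_l^\top=\tfrac12I+\tfrac{\kappa_j}2\Lambda+o(1).\tag{4}$$

Deleting a bounded number of terms changes this sum by $O(\alpha)=o(1)$. Also, (4) implies $\sum_l(g_l^\top\Lambda g_l)_+=\operatorname{tr}(B_\Lambda\Lambda)=j\kappa_j+o(1)$.

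Suppose that the columns of $\Phi_-$ are pass-band vectors $u_l$ of a filter $h$, and no column of $\Phi_+$ is. Then $g_l^\top\Lambda g_l$ equals $-\alpha+o(\alpha)$ at $j$ pass-band frequencies, and $o(\alpha)$ at the others. Therefore

$$\operatorname{tr}(\overline C_o(h)\Lambda)\le-j(\alpha-\kappa_j\eta^2)+o(\alpha+\eta^2).\tag{5}$$

We also have $\|\overline C_o(h)\|=O(\alpha+\eta^2)$ by (1).

### Proof of Theorem 1

*(a)* For the lower bound we may assume $\eta^2\le\pi\alpha/2$. Choose $k\le K$ outside the pass band of $h'$ and $l>K$ inside it. Applying (5) with $j=1$ to each filter gives

$$\operatorname{tr}\big[(\overline C_o(h)-\overline C_o(h'))(u_ku_k^\top-u_lu_l^\top)\big]\ge2(\alpha-2\eta^2/\pi)-o(\alpha).$$

The second factor has trace norm $2+o(1)$, which proves the lower bound.

For the upper bound, let $\Lambda=u_Ku_K^\top-u_Nu_N^\top$ and $t=\min\{\eta^2,\pi\alpha/2\}$. Obtain $h'$ from Algorithm 1 with $\Lambda$ and pass band $[K-1]\cup\{N\}$. Obtain $h$ with $-\Lambda$ and pass band $[K]$. By (4), $\overline C_o(h')-\overline C_o(h)=(2t/\pi-\alpha)\Lambda+o(\alpha)$.

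*(b)* By (5), $\mathbb E\widehat P_k-\mathbb E\widehat P_l\ge c\alpha$ whenever $k\in\mathcal B$ and $l\notin\mathcal B$. Each $\widehat P_l$ is its mean, which is $O(\alpha)$, times a $\chi^2_M/M$ variable. A chi-square tail bound and a union bound over $l$ finish the proof.

*(c)* Fix $\kappa_0\in(\kappa,2/\pi)$ and put $t=\alpha/\kappa_0$, so that $t\le\eta^2$ for large $N$. Take $q$ from Lemma 3. Outside $\mathcal I_0=[K]\cup\{N\}$, set

$$h_l^2=t(1-q_l)/2,\qquad h_l'^2=t(1+q_l)/2.$$

On $\mathcal I_0$, let $h$ and $h'$ be the indicators of $[K]$ and $[K-1]\cup\{N\}$. Then

$$\overline C_o(h')-\overline C_o(h)=t\Big(\sum_lq_lg_lg_l^\top-\kappa_0\Lambda\Big)\tag{6}$$

has Frobenius norm at most $tN^{-c}$. For either filter, all but one of the squared responses are at least $ct/2$. By (1), both covariances therefore dominate $(ct/4)I$. The Kullback–Leibler divergence between the laws of $M$ samples is thus $O(MN^{-2c})$, and Pinsker's inequality applies.

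*(d)* By Lemma 4, changing $q$ by $o(1)$ in sup norm makes (6) vanish. Since $\|q\|_\infty\le1-c$, the filters remain admissible. ∎

### Proof of Theorem 2

For the false certificate, let $\Phi_0,\Phi_+,\Phi_-$ hold the $u_l$ with $l$ in $\mathcal B\cap[K]$, $[K]\setminus\mathcal B$ and $\mathcal B\setminus[K]$, respectively. For false communities, let $\Phi_0=u_1$, let $\Phi_+$ hold the label vectors, and let $\Phi_-=[u_2,\dots,u_K]$.

Random restriction multiplies expected squared norms by $\alpha$. Hence Lemma 1(i) and Markov's inequality give, in both cases,

$$\Pi_\star=\Phi_0\Phi_0^\top+\Phi_+\Phi_+^\top+o(1).$$

All covariances below have norm $O(\alpha)$. As $M/n\to\infty$, Gaussian covariance concentration gives $\widehat C_o=\overline C_o+\sigma^2I+o(\alpha)$ in probability.

*(a)* Run Algorithm 1 with $t=\min\{\eta^2,2\alpha/\kappa_j\}$, and put $\beta=t\kappa_j/2\le\alpha$. By (4),

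$$\overline C_o=\tfrac t2I+\alpha\Phi_0\Phi_0^\top+\beta\Phi_+\Phi_+^\top+(\alpha-\beta)\Phi_-\Phi_-^\top+o(\alpha).$$

The $K$th eigengap of the main term is $2\beta-\alpha\ge c\alpha$, because $\kappa<\kappa_j$. The Davis–Kahan theorem gives the first claim. Taking $\Pi=\Pi_\star$ in (2) gives the second.

*(b)* Let $\vartheta=\|\widehat Q_K\widehat Q_K^\top-\Pi_\star\|$. Each column of $\Phi_+$ has energy at most $\vartheta^2+o(1)$ outside the principal subspace. Each column of $\Phi_-$ has at most that much inside it. Comparing their Rayleigh quotients with the $K$th largest eigenvalue gives

$$\operatorname{tr}(\widehat C_o\Lambda)\ge-2j\|\widehat C_o\|(\vartheta^2+o(1)).$$

By (5) and $\operatorname{tr}\Lambda=o(1)$, the left side is at most $-c\alpha$. Hence $\vartheta$ is bounded below. ∎

### Technical Lemmas

**Lemma 1.** *Under H1, w.h.p.:*

*(i) $\max_{l,a}Nv_l(a)^2\le N^{o(1)}$. The vectors $v_1,\dots,v_K$ are within $o(1)$ of block-constant vectors, and $v_1$ is within $o(1)$ of a constant vector.*

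*(ii) $\|S-J/N\|\le N^{-1/25}$.*

*(iii) $N^{-1}\sum_l(Nv_l(a)^2-1)^2\ge c$ for every node $a$.*

*Proof.* Let $\bar d=\mathbb ED_{aa}$ and $s^2=\operatorname{Var}D_{aa}$. Both are of order $N$ and do not depend on $a$. Set

$$\mathcal D=D/\bar d,\qquad W=(A-\mathbb EA)/s,\qquad\Theta=(\mathbb EA+(p+r)I)/s,\qquad\Sigma_{ab}=\mathbb EW_{ab}^2.$$

Standard bounds give $\mathcal D=I+O_\prec(N^{-1/2})$ and $\|W\|\le3$ w.o.p. The range of $\Theta$ consists of the block-constant vectors, and its $K$ positive eigenvalues have order $\sqrt N$. The $v_l$ are eigenvectors of

$$H:=\mathcal D^{-1/2}(A/s)\mathcal D^{-1/2}=\mathcal D^{-1/2}\Theta\mathcal D^{-1/2}+W+O_\prec(N^{-1/2}).\tag{7}$$

Its eigenvalues $\theta_1\ge\dots\ge\theta_N$ have order $\sqrt N$ for $l\le K$ and lie in $[-4,4]$ for $l>K$.

The matrix $\Sigma$ is doubly stochastic. Its action on block averages converges to a $K\times K$ matrix $\Sigma_0=\rho I+(1-\rho)J/K$ with positive entries, so $|\rho|<1$.

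*(i)* The statements on $v_1,\dots,v_K$ follow from (7), Davis–Kahan and $v_1\propto D^{1/2}\mathbf 1$. The rows of $H$ have norm $O(1)$, so $|v_l(a)|=O(N^{-1/2})$ for $l\le K$.

For $l>K$ we use the resolvent method of [12], keeping track of the degrees. Let $z=E+i\tau$ with $|E|\le4$ and $N^{-1+\epsilon'}\le\tau\le1$. Put $R=(A/s-z\mathcal D)^{-1}$ and $R_*=\max_b|R_{bb}|$. We first work on the event $R_*\le C$.

Fix $a$, and let $x$ be column $a$ of $A/s$ without its $a$th entry. Let $R'$ invert $A/s-z\mathcal D$ with row and column $a$ deleted. Define $R''$ likewise, but with the degrees of $G-a$, so that $R''$ is independent of $x$. All three resolvents have norm at most $2/\tau$.

The identity $\operatorname{Im}R=\tau R\mathcal DR^*$ gives $\|R\|_F^2=O(N/\tau)$. The matrix $R'$ differs from a minor of $R$ by rank one. Also, $R'-R''=R''\Xi R''$ with $\|\Xi\|=O(1/N)$, because the degrees change by at most one. Hence

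$$\|R''\|_F^2=O(N/\tau),\qquad\sum_{b\ne a}\Sigma_{ab}(R''_{bb}-R_{bb})=O(1/(N\tau)).$$

Write $x=\bar x+w$ with $\bar x=\mathbb Ex$. The vector $\bar x$ is block-constant with norm $O(1)$, and $(R'')^{-1}$ differs from the minor of $\Theta$ by $O(1)$. So $\bar x=(R'')^{-1}y+e$ for some $y,e$ of norm $O(N^{-1/2})$. This yields

$$\|R''\bar x\|=O(N^{-1/2}/\tau),\qquad|\bar x^\top R''\bar x|=O(N^{-1/2}+1/(N\tau)).$$

The Hoeffding and Hanson–Wright inequalities give $w^\top R''\bar x\prec1/(N\tau)$ and $\|R''x\|^2\prec1/\tau$, so $x^\top(R'-R'')x\prec1/(N\tau)$. They also give $w^\top R''w=\sum_b\Sigma_{ab}R''_{bb}+O_\prec((N\tau)^{-1/2})$. The Schur formula $1/R_{aa}=-z\mathcal D_{aa}-x^\top R'x$ becomes

$$1/R_{aa}=-z-\sum_b\Sigma_{ab}R_{bb}+O_\prec((N\tau)^{-1/2}).$$

Thus each $R_{aa}$ is within $o(1)$ of its block average $m_k$, and $m_k(z+(\Sigma_0m)_k)+1=o(1)$.

All exact complex solutions of this system with $|z|\le5$ are bounded by some $C_1\ge2$. For $\rho=0$, the $m_k$ are equal and solve a quadratic. For $\rho\ne0$, unbounded solutions would give a vector $m\ne0$ with $m_k(\Sigma_0m)_k=0$ for all $k$. Its nonzero entries would all be equal, contradicting the positivity of $\Sigma_0$.

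By compactness, $R_*\notin[C_1+1,C_1+2]$ w.o.p. A polynomially fine grid makes this simultaneous in $z$, after shrinking the interval. Since $R_*\le2$ at $\tau=1$, continuity gives $R_*\le C_1+2$ throughout. Finally, $v_l(a)^2\le2\tau R_*$ at $E=\theta_l$.

*(ii)* Fix $\tau=N^{-1/6}$ and $\Psi=(N\tau)^{-1/2}$, and now let $R=(W-z)^{-1}$. The matrix $W$ has independent centered entries of size $O(N^{-1/2})$, and its variance profile is doubly stochastic with a spectral gap. The local semicircle law [12, Theorem 2.3] therefore gives

$$\max_{a,b}|R_{ab}-m(z)\delta_{ab}|\prec\Psi\qquad(|E|\le5),$$

where $m(z)$ is the Stieltjes transform of the semicircle law and $c\le|m|\le1$.

In the spirit of [13], let $T_{ab}=|R_{ab}|^2$, and let $T_0$ be the off-diagonal part of $T$. The row sums of $T$ are $\operatorname{Im}R_{aa}/\tau$, so $\|T_0\|\prec1/\tau$. We claim that

$$T_0^2=|m|^2\,\Sigma TT_0+O_\prec(1).\tag{8}$$

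Let $R^{(a)}$ be the resolvent of the minor without $a$, and let $w$ be column $a$ of $W$ without its $a$th entry. For $b,e\ne a$,

$$R_{ab}=-R_{aa}(R^{(a)}w)_b,\qquad R_{be}-R^{(a)}_{be}=R_{ba}R_{ae}/R_{aa}\prec\Psi^2.$$

For $a'\ne a$, let $\Omega$ be diagonal with entries $|R^{(a)}_{ba'}|^2\mathbf 1\{b\ne a'\}$. These identities give

$$(T_0^2)_{aa'}=|m|^2\,w^\top R^{(a)*}\Omega R^{(a)}w+O_\prec(N\Psi^5).$$

They also show that the mean of the quadratic form over $w$ is $(\Sigma TT_0)_{aa'}+O_\prec(N\Psi^5)$. By Hanson–Wright, its fluctuation is $O_\prec(N^{-1}\tau^{-2}\sqrt N\Psi^2)=O_\prec(1/N)$. As $N\Psi^5\le1/N$, the off-diagonal errors in (8) are $O_\prec(1/N)$. The diagonal entries of both sides are $O_\prec(1)$, which proves (8).

Consequently $(I-|m|^2\Sigma)T_0^2\prec1/\tau$. On $\mathbf 1^\perp$ we have $\|\Sigma\|\le|\rho|+o(1)$, so $I-|m|^2\Sigma$ has a bounded inverse there. Thus, simultaneously for all unit $f\perp\mathbf 1$, we have $\|T_0f\|^2\prec1/\tau$ and $f^\top Tf\prec\tau^{-1/2}$.

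Let $\lambda=\|S-J/N\|^2$, which we may assume positive. Let $f\perp\mathbf 1$ be a unit vector with $SS^\top f=\lambda f$, and put $F=\operatorname{diag}(f)$. By (i), the entries of $SS^\top$ are $O_\prec(1/N)$, so $\|f\|_\infty\prec N^{-1/2}/\lambda$.

Obtain $H_0$ from $H$ by replacing its $K$ large eigenvalues by zero, and put $R_0=(H_0-z)^{-1}$. By (7), $H_0-W$ is a bounded matrix of rank at most $2K$ plus $O_\prec(N^{-1/2})$. Hence $\|H_0-W\|_F\prec1$ and $\|R_0-R\|_F\prec\tau^{-2}$. In terms of the eigenvalues $\theta_l^0$ of $H_0$,

$$\lambda=\sum_l(v_l^\top Fv_l)^2\le\sum_{k,l}\frac{4\tau^2(v_k^\top Fv_l)^2}{(\theta^0_k-\theta^0_l)^2+4\tau^2}=\frac\tau\pi\int_{\mathbb R}\operatorname{tr}(FR_0FR_0^*)\,dE.$$

The region $|E|>5$ contributes $O(\tau)$. Elsewhere the integrand is $f^\top Tf+O_\prec(\|f\|_\infty\tau^{-3})$. So $\lambda\prec N^{-1/12}+N^{-1/6}/\lambda$, and hence $\lambda\prec N^{-1/12}$.

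*(iii)* Fix $a$ and let $x$ be as in (i). Let $A'$ be the adjacency matrix of $G-a$, and let $\mathcal D''$ be its degree matrix divided by $\bar d$. Solve $(A'/s)\psi_l=\theta_l''\mathcal D''\psi_l$, with $\mathcal D''$-orthonormal $\psi_l$ and decreasing $\theta''_l$. These objects are independent of $x$. The proof of (i) applies equally to $G-a$, so $\|\psi_l\|_\infty=o(1)$ w.o.p.

The set $\mathcal J=\{l\ge K+2:\theta''_{l-1}-\theta''_l\le20/N\}$ has at least $N/2$ elements, since these gaps sum to at most $8$. Interlacing and the $O(1/N)$ change in normalized degrees give $|\theta_l-\theta_l''|=O(1/N)$ on $\mathcal J$.

Take the rows other than $a$ in $(A/s-\theta_l\mathcal D)\mathcal D^{-1/2}v_l=0$ and multiply by $\psi_l^\top$. This gives

$$|v_l(a)|\,|\psi_l^\top x|\le C_2/N,\qquad l\in\mathcal J.\tag{9}$$

Condition on $G-a$, and let $\Upsilon=N^{-1}\sum_{l\in\mathcal J}(\sqrt N|\psi_l^\top x|-2C_2)_+$. Each $\sqrt N\psi_l^\top x$ is a sum of independent terms of size $o(1)$, with total variance of order one. The Berry–Esseen theorem gives $\mathbb E\Upsilon\ge c$.

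Moreover, $\Upsilon$ is convex and $O(N^{-1/2})$-Lipschitz in the edge indicators at $a$. Talagrand's inequality gives $\Upsilon\ge c/2$ w.o.p. Since $\sum_l(\psi_l^\top x)^2=O(1)$, Cauchy–Schwarz shows that order $N$ terms of $\Upsilon$ are positive. For each of them, (9) gives $Nv_l(a)^2\le1/4$. A union bound over $a$ completes the proof. ∎

**Lemma 2.** *Let $\Phi$ be a pattern matrix with $d$ columns. Put $X_l=\sqrt N\Phi^\top g_l$, and let $\xi\sim\mathcal N(0,I_d)$. Then $\Phi^\top\Phi=I+O_\prec(n^{-1/2})$. If $f$ is bounded, even and almost everywhere continuous, then for every $\epsilon'>0$, w.o.p. and uniformly in $\Phi$,*

$$\Big\|\sum_lf(X_l)g_lg_l^\top-\mathbb Ef(\xi)\,I-\Phi\,\mathbb E[f(\xi)(\xi\xi^\top-I)]\,\Phi^\top\Big\|\le\epsilon'.$$

*Proof.* Observing each node independently with probability $\alpha$ gives exactly $n$ nodes with probability at least $1/(N+1)$. We may therefore use this model, with indicators $\delta_a$ and $P=\operatorname{diag}(\delta_a)$, padding all vectors with zeros.

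Row $a$ of $\Phi$ is $\delta_a\phi_a^\top/\sqrt n$. The pairs $(\delta_a,\phi_a)$ are independent, $\|\phi_a\|\le N^{o(1)}$, and $N^{-1}\sum_a\mathbb E\phi_a\phi_a^\top=I$. Bernstein's inequality gives the first claim. Call a term *negligible* if it is $O_\prec(N^{-c})$.

*Step 1: reduction to polynomials.* Let $\mathrm{He}_k$ be the monic Hermite polynomials. We will show, for each fixed unit vector $\theta$ and even $k\ge2$, that

$$\sum_{l\notin\mathcal I}\mathrm{He}_k(\theta^\top X_l)\,g_lg_l^\top-2\cdot\mathbf 1\{k=2\}\,\Phi\theta\theta^\top\Phi^\top\quad\text{is negligible.}\tag{10}$$

To see that this suffices, take any unit vector $x$ on the observed nodes, and put $b=\Phi^\top x$. Consider the measure that places mass $(x^\top g_l)^2/2$ at each of $\pm X_l$, for $l\notin\mathcal I$. Constants and the polynomials in (10) span all even polynomials. So, uniformly in $x$, each moment of this measure differs negligibly from that of

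$$\big(1-\|b\|^2+(b^\top\xi)^2\big)\,\mathcal N(0,I_d)(d\xi).$$

Since $\|b\|\le1+o(1)$, every limit of the latter is an absolutely continuous probability measure determined by its moments. By the method of moments and compactness in $b$, matching finitely many moments closely enough makes the integrals of $f$ agree within $\epsilon'/2$. The terms $l\in\mathcal I$ contribute $O(\alpha)$, and the lemma follows.

*Step 2: a multilinear form.* Let $\zeta_a$ be $\alpha^{-1/2}\delta_a\theta^\top\phi_a$ minus its mean. For deterministic $w$, Bernstein's inequality gives

$$\sum_aw_a\zeta_a\prec\|w\|+\alpha^{-1/2}\|w\|_\infty.\tag{11}$$

The vector of means lies in the span of $\{v_l:l\in\mathcal I\}$. Hence for $l\notin\mathcal I$, we have $\theta^\top X_l=\sum_ay_{la}\prec1$, where $y_{la}=v_l(a)\zeta_a\prec n^{-1/2}$.

Let $\beta_l=\sum_av_l(a)^2\,\mathbb E(\theta^\top\phi_a)^2$. By Lemma 1(ii), $\sum_l(\beta_l-1)^2\prec N^{1-2/25}$. So the set $\mathcal G=\{l\notin\mathcal I:|\beta_l-1|\le N^{-1/50}\}$ misses $O_\prec(N^{1-1/25})$ indices.

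For deterministic vectors $x_a$, the matrix Chernoff inequality [14] gives

$$\Big\|\sum_a\delta_ax_ax_a^\top\Big\|\prec\alpha\Big\|\sum_ax_ax_a^\top\Big\|+\max_a\|x_a\|^2.\tag{12}$$

Applied to the rows of $[v_l]_{l\notin\mathcal G}$, this shows that the indices outside $\mathcal G$ contribute negligibly to (10).

For $l\in\mathcal G$, Bernstein's inequality shows that $\sum_ay_{la}^2-1$ is negligible. The higher power sums are $O_\prec(n^{-1/2})$. Compare coefficients in the formal identity

$$\prod_a(1+ty_{la})=\exp\Big(t\sum_ay_{la}-\tfrac{t^2}2\sum_ay_{la}^2+\cdots\Big).$$

Up to a negligible error, $\mathrm{He}_k(\theta^\top X_l)$ equals

$$Z_l=\sum_{a_1,\dots,a_k\text{ distinct}}y_{la_1}\cdots y_{la_k}.$$

By (1), it remains to analyze $\sum_{l\in\mathcal G}Z_lg_lg_l^\top$.

*Step 3: decoupling.* Split the off-diagonal entry $(a,b)$ according to the numbers $\mu,\nu\in\{0,1\}$ of times that $a,b$ occur among the $a_i$. There remain $k'=k-\mu-\nu$ other indices.

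As in the decoupling used for random paving [15], color the nodes independently and uniformly with $k'+2$ colors. Each part is then a constant multiple of the average over colorings of

$$\operatorname{diag}(\zeta)^\mu P_1BP_2\operatorname{diag}(\zeta)^\nu,\qquad B_{ab}=\sum_{l\in\mathcal G}v_l(a)^{1+\mu}v_l(b)^{1+\nu}\prod_{i=3}^{k'+2}Y_l^{(i)}.\tag{13}$$

Here $P_i$ selects the observed nodes of color $i$, and $Y_l^{(i)}$ sums $y_{le}$ over all nodes $e$ of color $i$.

For a fixed coloring, $P_1,P_2,B$ are independent. Also $B\prec1$, since $\|V\|=\|S\|=1$ and $Y^{(i)}_l\prec1$. With $b_*=\max|B_{ab}|$, applying (12) on each side gives

$$P_1BP_2\prec\alpha\|B\|+\sqrt\alpha\min\{\|B\|,\sqrt Nb_*\}+b_*.\tag{14}$$

Suppose that $k'\ge1$, and condition on all colors but the last. Then $B_{ab}=\sum_e(Vw)_e\zeta_e$, summed over the last color, for a vector with $\|w\|\prec N^{-(1+\mu+\nu)/2}$. By (11), $b_*\prec n^{-1/2}N^{-(\mu+\nu)/2}$.

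Each factor $\operatorname{diag}(\zeta)$ is $O_\prec(\alpha^{-1/2})$. Substituting into (14), and using $\|B\|\le Nb_*$ when $\mu=\nu=1$, we find that (13) is $O_\prec(\sqrt\alpha+n^{-1/2})$ in every case. The same entry estimate, with $k$ colors, bounds the diagonal entries $\sum_{l\in\mathcal G}v_l(a)^2Z_l$ by $O_\prec(n^{-1/2})$.

Since $k$ is even, $k'=0$ occurs only for $k=2$ and $\mu=\nu=1$. This part is the off-diagonal of

$$2\operatorname{diag}(\zeta)\,PS\operatorname{diag}(\mathbf 1_{\mathcal G})S^\top P\operatorname{diag}(\zeta).$$

By Lemma 1, $S\operatorname{diag}(\mathbf 1_{\mathcal G})S^\top-J/N$ has negligible norm and entries $O_\prec(1/N)$. By (14), its contribution is negligible. What remains is $2P\zeta\zeta^\top P/N$, whose diagonal is negligible. Since $P\zeta/\sqrt N=\Phi\theta+O_\prec(\alpha)$, this proves (10). ∎

**Lemma 3.** *Let $n\le N^{1/2-\epsilon}$, $0<\kappa_0<2/\pi$ and $\Lambda=u_Ku_K^\top-u_Nu_N^\top$. W.h.p., there is $q\in\mathbb R^N$ vanishing on $\mathcal I_0$ with*

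$$\|q\|_\infty\le1-c,\qquad\Big\|\sum_lq_lg_lg_l^\top-\kappa_0\Lambda\Big\|_F\le N^{-c}.$$

*Proof.* Since $n^2/N\to0$, we may draw the observed nodes $a_1,\dots,a_n$ independently. Put

$$z_{il}=\sqrt Nv_l(a_i),\qquad\phi_i=(z_{iK},z_{iN})^\top,\qquad X_l=n^{-1/2}\sum_iz_{il}\phi_i.$$

Superscripts on $X$ indicate omitted terms, and $\langle\cdot\rangle$ denotes the average over $l\in[N]$. Thus entry $(i,j)$ of $\sum_lq_lg_lg_l^\top$ is $\langle qz_iz_j\rangle$. Write $O_2(b)$ for a term with $L^2$ norm at most $N^{o(1)}b$, and set $\varrho=n^{-1/2}+N^{-1/25}$.

Suppose that $w\in\mathbb R^N$ is independent of $a_i$ and $\|w\|_\infty\le N^{o(1)}$. Orthogonality of $V$ and Lemma 1(ii) give

$$\langle z_iw\rangle=O_2(N^{-1/2}),\qquad\langle(z_i^2-1)w\rangle=O_2(N^{-1/25}).\tag{15}$$

Now let $w$ obey the same bound and depend on at most two of the nodes. For smooth compactly supported $\varphi$, we claim that

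$$\langle w\varphi(X)\rangle=\langle w\rangle\,\mathbb E\varphi(\xi)+O_2(\varrho).\tag{16}$$

First delete those two terms from $X$, at cost $O_2(n^{-1/2})$. Then follow Lindeberg's method, replacing each remaining $z_{il}$ by a standard Gaussian that is integrated out. By Taylor's theorem and (15), each $i$ costs $O_2(\varrho/n)$. The resulting Gaussian vector has covariance $I+O_2(n^{-1/2})$, which proves (16).

Choose a smooth compactly supported $f$ with $|f|\le1$ that approximates $\operatorname{sign}(x_1^2-x_2^2)$ and has the same symmetries. By Gaussian integration by parts, we can arrange that

$$\mathbb Ef(\xi)=0,\qquad\mathbb E\nabla f(\xi)=0,\qquad\mathbb E\nabla^2f(\xi)=\kappa'\operatorname{diag}(1,-1),\quad\kappa'>\kappa_0.$$

Taking expectations in (16) with deterministic signs $w$ shows that $\langle|\mathbb Ef(X)|\rangle$ and $\langle\|\mathbb E\nabla f(X)\|\rangle$ are at most $N^{o(1)}\varrho$. Hence $\mathcal G=\{l\notin\mathcal I_0:|\mathbb Ef(X_l)|\le\sqrt\varrho\}$ misses at most a fraction $N^{o(1)}\sqrt\varrho$ of the indices. Define

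$$q_l=\mathbf 1_{\mathcal G}(l)\,\big(f(X_l)-\mathbb Ef(X_l)\big).$$

*Off-diagonal entries.* For $i\ne j$,

$$f(X)=f(X^{(i)})+f(X^{(j)})-f(X^{(ij)})+\frac{z_iz_j}n\phi_i^\top\nabla^2f(X)\phi_j+O(N^{o(1)}n^{-3/2}).$$

By (15), the first three terms and the centering contribute $O_2(N^{-1/2})$ to $\langle qz_iz_j\rangle$. For the fourth, apply (16) with $w=\mathbf 1_{\mathcal G}z_i^2z_j^2$, whose average is $1+O_2(\sqrt\varrho)$. We obtain

$$\langle qz_iz_j\rangle=\kappa'\Lambda_{ij}+O_2(N^{-1/2}+\sqrt\varrho/n).$$

*Diagonal entries.* Write $\langle qz_i^2\rangle=\langle q\rangle+U_i$, where $U_i=\langle(z_i^2-1)q\rangle$. By (16), $\langle q\rangle=O_2(\varrho)$.

Removing a term $j\ne i$ from $X$ changes $U_i$ by $O_2(\varrho/n)$. Indeed, the linear Taylor term is bounded by the first estimate in (15), applied to $a_j$. The quadratic term is bounded by the second estimate, applied to $a_i$ after evaluating the Hessian at $X^{(ij)}$. The Efron–Stein inequality then gives $U_i-\mathbb E[U_i\mid a_i]=O_2(\varrho/\sqrt n)$.

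Expanding in the $i$th term also gives

$$|\mathbb E[q_l\mid a_i]|\le N^{o(1)}\big(n^{-1/2}\|\mathbb E\nabla f(X_l)\|+n^{-1}\big).$$

Hence $U_i=O_2(\varrho/\sqrt n)$. Note also that $\Lambda_{ii}=O_2(1/n)$.

Summing over the entries,

$$\Big\|\sum_lq_lg_lg_l^\top-\langle q\rangle I-\kappa'\Lambda\Big\|_F=O_2(n/\sqrt N+\sqrt\varrho).$$

Subtract $\langle q\rangle$ from every $q_l$ with $l\notin\mathcal I_0$. By (1), this removes the identity term up to $O_2(\alpha)$. Multiplying by $\kappa_0/\kappa'$ and applying Markov's inequality completes the proof. ∎

The last lemma is a graph analogue of the $\ell_2/\ell_1$ lower bounds for independent quadratic measurements in [16].

**Lemma 4.** *Let $n\le N^{1/250}$. W.h.p., every symmetric $n\times n$ matrix $\Delta$ equals $\sum_{l\notin\mathcal I_0}q_lg_lg_l^\top$ for some $q$ with $\|q\|_\infty\le N^{o(1)}\|\Delta\|_F$.*

*Proof.* Keep the notation of Lemma 3, and put $w_{ij}=z_iz_j-\delta_{ij}$. Consider a product of at most four $w_{ij}$ in which some index occurs in exactly one factor. By (15), its average is $O_2(N^{-1/25})$. There are $O(n^8)$ such products. So all their averages are at most $n^{-5}$ in absolute value, except with probability $n^{18}N^{-2/25+o(1)}=o(1)$.

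For symmetric $Y$, let

$$Q_l=\sum_{i,j}Y_{ij}(w_{ij})_l=Ng_l^\top Yg_l-\operatorname{tr}Y.$$

The products just considered contribute $o(\|Y\|_F^2)$ to $\langle Q^2\rangle$ and $o(\|Y\|_F^4)$ to $\langle Q^4\rangle$.

In $\langle Q^2\rangle$, only the squares $w_{ij}^2$ remain. For $i\ne j$ we have $\langle w_{ij}^2\rangle=1+\langle w_{ii}w_{jj}\rangle=1+o(1)$, and Lemma 1(iii) gives $\langle w_{ii}^2\rangle\ge c$. Hence $\langle Q^2\rangle\ge c\|Y\|_F^2$.

In the remaining terms of $\langle Q^4\rangle$, every index occurs in at least two factors. For each pattern of equal indices, repeated Cauchy–Schwarz bounds the sum of the absolute coefficients by $\|Y\|_F^4$. Hence $\langle Q^4\rangle\le N^{o(1)}\|Y\|_F^4$.

Since $\sum_lg_l^\top Yg_l=\operatorname{tr}Y$, Hölder's inequality gives

$$2\sum_l|g_l^\top Yg_l|\ge\langle|Q|\rangle\ge\frac{\langle Q^2\rangle^{3/2}}{\langle Q^4\rangle^{1/2}}\ge N^{-o(1)}\|Y\|_F.$$

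Deleting the terms in $\mathcal I_0$ costs only $N^{o(1)}\alpha\|Y\|_F$. The remaining sum is the support function of the convex set $\{\sum_{l\notin\mathcal I_0}q_lg_lg_l^\top:\|q\|_\infty\le1\}$. This set therefore contains the Frobenius ball of radius $N^{-o(1)}$ in the symmetric matrices. ∎
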